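\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\ $\blacksquare$\medskip}

\title{A Trace Formula for the Indegrees of Linear Bayesian Networks with Random Edge Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For generic weights, a linear Bayesian Network has maximum indegree at most 1 exactly when its normalized inverse covariance matrix has a spectrum symmetric about 1. We give a spectral criterion for every indegree bound $k$. It uses one number $T_k$, computed from the eigenvalues of $k$ phase-twisted copies of that matrix. If the edge weights have independent fair signs, the expectation of $T_k$ is an explicit weighted count of the vertices with more than $k$ parents. The graph and the magnitudes of the weights are arbitrary, faithfulness is not needed, and feedback loops are allowed. For polytrees the formula holds for all weights, without averaging. For Gaussian networks on $p$ variables with random signs and a well-conditioned normalized inverse covariance, and for fixed $k$, we obtain a polynomial-time test that uses $O(\log p)$ samples. It accepts networks of indegree at most $k$ and rejects Bayesian Networks whose Kullback--Leibler divergence from all such networks is of order $p$. We also exhibit networks that $O(p)$ samples distinguish from all polytrees of indegree at most $k$, although locating any one of the additional edges takes order $p^2/\log p$ samples.
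\end{abstract}

\textbf{Keywords:} Bayesian Network, Structural hypergraph, Magnetic Laplacian, Trace formula, Indegree, Hypothesis test

\textbf{MSC:} 05C50, 62H22, 62H15

\section{Introduction}

A Bayesian Network (BN) describes $p$ random variables through a directed acyclic graph (DAG), and the difficulty of learning it depends heavily on its maximum indegree $K$. The case $K=1$ is solved in polynomial time \cite{chow}, while the search for a best network under a larger indegree bound is NP-hard in general \cite{chm}. High-dimensional guarantees for constraint-based search rest on sparsity and strong faithfulness \cite{kb}, and the latter often fails \cite{uhler}. It is therefore useful to check a bound on $K$ without learning the graph.

Duttweiler, Thurston and Almudevar \cite{dta} proposed to do this with the eigenvalues $\lambda_1\geq\dots\geq\lambda_p$ of the normalized inverse covariance matrix $\Omega$. They identified $\Omega$ with the normalized Laplacian of a \emph{structural hypergraph} and deduced that $\lambda_1\leq K+1$. This bound can refute an assumption on $K$ but cannot confirm one. For $K\leq1$ they found a criterion that works in both directions: for generic weights, $K\leq 1$ if and only if the spectrum is symmetric about 1. Their later paper \cite{dta2} tests the inequality $\lambda_1\leq2$ with more than $p$ samples. Two questions remain. Is there a two-sided spectral criterion for $K\leq k$ when $k\geq2$? And can a spectral statistic really get by with far less data than is needed to find the edges?

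We answer the first question for networks whose edge weights have random signs. Multiply the entries of $\Omega$ above the diagonal by a complex number of modulus one, and those below by its conjugate. An alternating sum of the spectral moments of $k$ such matrices gives a statistic $T_k$. Theorem \ref{main}, our main result, states that
\[
\E\,T_k=\sum_{v}\ \sum_{\substack{S\subseteq \{v\}\cup pa(v)\\ |S|=k+2}}\ \prod_{i\in S}w_{iv},
\]
where the $w_{iv}>0$ are the squared normalized weights of the structural hypergraph. Thus $\E\,T_k=0$ exactly when $K\leq k$. The formula holds for every directed graph, with or without feedback, and for all magnitudes of the weights. For fixed $k$ and bounded $K$, the fluctuations of $T_k$ are $O(\sqrt p)$. If the skeleton has no short cycles, no randomness is needed.

Theorem \ref{distance} shows that, for a well-conditioned BN, the right-hand side is small compared with $p$ exactly when the network can be pruned to indegree $k$ at a small cost per variable. Theorem \ref{limits} shows that for $k\geq2$ no continuous additive statistic gives an exact criterion on all DAGs, and that the error $\sqrt p$ is optimal. The last two results concern Gaussian data. Theorem \ref{logtest} gives a two-sided test with $O(\log p)$ samples for well-conditioned networks with random signs. Theorem \ref{separation} estimates $T_k$ at the minimax rate once the sample size exceeds a multiple of $p$. It also answers the second question, with a family of networks on which testing beats edge recovery by a factor of order $p/\log p$.

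The statistic $T_k$ turns out to be a sum over increasing cycles. Li, Nguyen and Woodruff \cite{lnw} used cycle sums to estimate spectral moments, and Kong and Valiant \cite{kv} saw that increasing cycles can be summed quickly. Their cycles run through independent observations. Ours run through the variables of one network, whose rows of incidence weights play the part of the observations. Averaging over signs to isolate a combinatorial polynomial goes back to Godsil and Gutman \cite{gg}, and phase twists are familiar from magnetic operators on graphs \cite{berk}. Indegree testing has been studied for binary networks in total variation, where exponentially many samples are needed \cite{arora}. Global properties of tree models are tested from covariance queries in \cite{burova}. The works \cite{ar,bgpy} recover a sparse factor or a hypergraph from pairwise data when its support is random, whereas our hypergraph is arbitrary.

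Section 2 fixes notation. Section 3 defines $T_k$ and proves Theorem \ref{main}. Section 4 presents Theorems \ref{distance}--\ref{separation}, whose proofs are in the Appendices, and Section 5 discusses limitations and open problems.

\section{Background}

\subsection{Linear Networks}

\begin{dfn}
Let $G$ be a directed graph on $\{1,\dots,p\}$ without self-loops, and let $A=(\beta_{iv})$ satisfy $\beta_{iv}\neq0$ if and only if $i\to v$. A \emph{linear network} on $G$ is a random vector with
\[
X=A^TX+\epsilon,
\]
where $I-A$ is invertible and the errors $\epsilon_v$ are independent, with mean 0 and variances $\sigma_v^2>0$. It is \emph{Gaussian} if the errors are. It is a \emph{linear BN} if $G$ is a DAG, and a \emph{polytree} if in addition the skeleton (the underlying undirected graph) is a forest. We write $pa(v)=\{i:i\to v\}$ and $K=\max_v|pa(v)|$.
\end{dfn}

The numbering of the variables is arbitrary and need not be a topological order. With $\Sigma_\epsilon=\diag(\sigma_v^2)$, the inverse of the covariance matrix $\Sigma$ and its normalization are
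\[
P=(I-A)\Sigma_\epsilon^{-1}(I-A)^T,\qquad \Omega=\diag(P)^{-1/2}\,P\,\diag(P)^{-1/2}.
\]

\begin{dfn}
A linear network has \emph{random signs} if $G$, the magnitudes $|\beta_{iv}|$ and the variances $\sigma_v^2$ are fixed, and the signs of the non-zero $\beta_{iv}$ are independent and uniform. The signs are drawn once, before any data are sampled.
\end{dfn}

By conditioning on the magnitudes, this covers independent weights from any distributions symmetric about 0. It also covers unfaithful networks. For example, if all magnitudes and all variances are equal, two non-adjacent vertices with exactly two common children have $\Omega_{ij}=0$ with probability $1/2$. When $G$ has feedback, some signs may make $I-A$ singular. The formulas above still define $\Omega$ in that case, and Theorem \ref{main} uses nothing else.

\subsection{The Structural Hypergraph}

The structural hypergraph of \cite{dta} has one edge $e_v=\{v\}\cup pa(v)$ for each vertex $v$. Its normalized incidence matrix is
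\[
H=\diag(P)^{-1/2}(I-A)\Sigma_\epsilon^{-1/2},\qquad\text{so that}\qquad \Omega=HH^T.
\]
The rows of $H$ are unit vectors, and $H_{iv}\neq0$ exactly when $i\in e_v$. Put
\[
w_{iv}=H_{iv}^2,\qquad \rho=\max_v\sum_i w_{iv}.
\]
These numbers do not depend on the signs of the weights.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $|H|$ for the entrywise absolute value. Cauchy--Schwarz in each column gives $\|\,|H|\,\|^2\leq K+1$, which is the eigenvalue bound of \cite{dta}. The squared column norms of $H$ average 1, so
\begin{equation}\label{rho}
1\leq\rho\leq\lambda_1\leq\|\,|H|\,\|^2\leq K+1.
\end{equation}

\begin{dfn}
For $k\geq1$, the \emph{excess over indegree $k$} is
\[
\Phi_k=\sum_{v}\phi_k(v),\qquad \phi_k(v)=\sum_{S\subseteq e_v,\ |S|=k+2}\ \prod_{i\in S}w_{iv}.
\]
\end{dfn}

The term $\phi_k(v)$ is positive if $v$ has more than $k$ parents, and is zero otherwise.

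\begin{dfn}
The \emph{incidence graph} is the bipartite graph with nodes $1,\dots,p$ and $e_1,\dots,e_p$, and a link $(i,e_v)$ whenever $i\in e_v$. Given $k$, a link is \emph{short} if it lies on a cycle of length at most $2k+4$. We let $\nu_k$ be the sum of $w_{iv}$ over the short links.
\end{dfn}

Always $\nu_k\leq p$. For a DAG, contracting the links $(v,e_v)$ turns the incidence graph into the skeleton. So $\nu_k=0$ if the skeleton has no cycle of length at most $2k+4$, and in particular for polytrees.

Throughout, $k\geq1$, $m=k+2$ and $p\geq m$.

\section{Twisted Spectra and the Structural Hypergraph}

\subsection{The Statistic}

\begin{dfn}
Let $U$ be the strictly upper triangular part of $\Omega$. For a complex number $z$ with $|z|=1$, the \emph{twisted Laplacian} is the Hermitian matrix $\Omega(z)=I+zU+\bar zU^T$. With $\zeta=\exp(\pi\sqrt{-1}/k)$, define
\[
T_k=\frac{1}{2k(k+2)}\sum_{\ell=0}^{k-1}(-1)^\ell\sum_{j=1}^p\Big(\lambda_j\big(\Omega(\zeta^\ell)\big)-1\Big)^{k+2}.
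\]
\end{dfn}

For $k=1$ this is $T_1=\frac16\sum_j(\lambda_j-1)^3$, the first obstruction to the symmetry studied in \cite{dta}. The next lemma shows that $T_k$ can be computed with $k+1$ matrix multiplications.

\begin{lem}\label{cycles}
$\displaystyle T_k=\tr(U^{k+1}U^T)=\sum_{i_1<\dots<i_m}\Omega_{i_1i_2}\Omega_{i_2i_3}\cdots\Omega_{i_mi_1}$.
\end{lem}

\pf Expand $\tr(zU+z^{-1}U^T)^m=\sum_{j=0}^m c_jz^{m-2j}$, where $c_j$ collects the words containing $U^T$ exactly $j$ times. Since $U$ is nilpotent, $c_0=c_m=0$. Also $c_1=c_{m-1}=m\,\tr(U^{m-1}U^T)$.

For $z=\zeta^\ell$ we have $(-1)^\ell z^{m-2j}=\zeta^{-2\ell(j-1)}$. The sum of this over $\ell$ is $k$ if $k$ divides $j-1$, and is 0 otherwise. Among $1\leq j\leq k+1$, only $j=1$ and $j=m-1$ survive. This gives the first equality, and writing out the trace gives the second.\done

\subsection{The Trace Formula}

A network with $K=2$ can have arbitrarily large cliques in the support of $\Omega$: give each pair from a set of sources its own child. So the sum in Lemma \ref{cycles} may have many non-zero terms when $K\leq k$. Our main result says that, on average, a cycle contributes only if it lies inside a single edge of the structural hypergraph.

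\begin{thm}\label{main}
Let $X$ be a linear network, possibly with feedback, and let $k\geq1$.
\begin{itemize}
\item[(a)] If $X$ has random signs, then $\E\,T_k=\Phi_k$. In particular, $K\leq k$ if and only if $\E\,T_k=0$.
\item[(b)] If $X$ has random signs, then $\Var(T_k)\leq2(6\rho^2)^{k+1}\nu_k\leq 2(6\rho^2)^{k+1}p$.
\item[(c)] For arbitrary fixed weights, $|T_k-\Phi_k|\leq(K+1)^{k+1}\nu_k$. In particular, if $G$ is a DAG whose skeleton has no cycle of length at most $2k+4$, then $K\leq k$ if and only if $T_k=0$.
\end{itemize}
\end{thm}

Let $h_i$ be the $i$th row of $H$, written as a column, and put
\[
Y_i=h_ih_i^T,\qquad W_i=\diag(w_{i1},\dots,w_{ip}).
\]
Then $\tr\,W_i=1$ and $\sum_iW_i\preceq\rho I$. Since $\Omega_{ij}=h_i^Th_j$, Lemma \ref{cycles} becomes
\begin{equation}\label{Y}
T_k=\sum_{i_1<\dots<i_m}\tr(Y_{i_1}\cdots Y_{i_m}).
\end{equation}

Under random signs, $Y_i$ depends only on the signs of the edges leaving $i$, so the $Y_i$ are independent. Multiplying $h_i$ by a further random sign does not change $Y_i$. We may therefore treat all coordinates of $h_i$, including the $i$th, as having independent signs. For a fixed diagonal matrix $\Gamma$, the number $h_i^T\Gamma h_i=\tr(W_i\Gamma)$ is not random. It follows that
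\begin{equation}\label{moments}
\E[Y_i\Gamma]=\E[\Gamma Y_i]=W_i\Gamma,\qquad \E[Y_i\Gamma Y_i]=\tr(W_i\Gamma)\,W_i.
\end{equation}

The following estimate does not involve the outdegrees, which is why none appear in part (b).

\begin{lem}\label{second}
Assume random signs. Let $\prec$ be a linear order on a set of vertices, and let $M=\sum_{j_1\prec\dots\prec j_r}Y_{j_1}\cdots Y_{j_r}$. Then $\E[M^TM]$ is diagonal, with entries at most $(6\rho^2)^r$.
\end{lem}

\pf A term of $M^TM$ has the form $Y_{a_r}\cdots Y_{a_1}\,I\,Y_{b_1}\cdots Y_{b_r}$. Take its expectation one index at a time, in increasing order, working outward from the central $I$. By \eqref{moments}, the central matrix $\Gamma$ stays diagonal and non-negative. An index $j$ that occurs on one side replaces it by $W_j\Gamma$. An index that occurs on both sides replaces it by $\tr(W_j\Gamma)W_j$.

Record a step $(1,0)$, $(0,1)$ or $(1,1)$ according to whether the index occurs on the left only, on the right only, or on both sides. This gives a lattice path from $(0,0)$ to $(r,r)$ with at most $2r$ steps. The path and the increasing list of indices determine the term.

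Fix the path. By non-negativity, we get an upper bound by letting the index at each step range freely over all vertices. Summed over $j$, either replacement multiplies the largest entry of $\Gamma$ by at most $\rho$. As $\rho\geq1$, each path contributes at most $\rho^{2r}$.

To count the paths, let $x=\sqrt2-1$, so that $2x+x^2=1$. A random walk with step probabilities $x,x,x^2$ follows each path with probability $x^{2r}$. These events are disjoint, so there are at most $x^{-2r}\leq6^r$ paths.\done

\noindent\textbf{Proof of Theorem \ref{main}:}

(a) The indices in each term of \eqref{Y} are distinct. Independence gives
\[
\E\,T_k=\sum_{i_1<\dots<i_m}\tr(W_{i_1}\cdots W_{i_m})=\sum_v\ \sum_{i_1<\dots<i_m}w_{i_1v}\cdots w_{i_mv}=\Phi_k.
\]

(b) Fix $i$, and rotate each trace in \eqref{Y} that contains $Y_i$ so that $Y_i$ comes first. These terms sum to $h_i^TM_ih_i$. Here $M_i$ is the matrix of Lemma \ref{second}, with $r=k+1$, for the order $i+1,\dots,p,1,\dots,i-1$. Hence
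\begin{align*}
\Var(T_k\mid Y_j,\ j\neq i)&=\sum_{u<v}w_{iu}w_{iv}\big((M_i)_{uv}+(M_i)_{vu}\big)^2\\
&\leq2\sum_{u\neq v}w_{iu}w_{iv}(M_i)_{uv}^2.
\end{align*}
Suppose a term of the last sum is non-zero. Then $i\in e_u\cap e_v$, and the incidence graph has a walk of length $2k+2$ from $e_u$ to $e_v$ that avoids $i$. This walk contains a path from $e_u$ to $e_v$, which closes to a cycle through $i$. So the links $(i,e_u)$ and $(i,e_v)$ are short. Using $w_{iu}\leq1$, we obtain
\[
\Var(T_k\mid Y_j,\ j\neq i)\leq2\sum_{v:\,(i,e_v)\text{ short}}w_{iv}\,(M_i^TM_i)_{vv}.
\]
The Efron--Stein inequality \cite{blm} bounds $\Var(T_k)$ by the sum over $i$ of the expectations of these conditional variances. Lemma \ref{second} now gives the claim.

(c) Expanding \eqref{Y}, with $v_0=v_m$,
\[
T_k=\sum_{i_1<\dots<i_m}\ \sum_{v_1,\dots,v_m}\ \prod_{t=1}^mH_{i_tv_{t-1}}H_{i_tv_t}.
\]
The terms with $v_1=\dots=v_m$ sum to $\Phi_k$. In any other non-zero term, take the first $t$ with $v_{t-1}\neq v_t$. As in (b), the links from $i_t$ to $e_{v_{t-1}}$ and $e_{v_t}$ are short. Rotate the term so that it starts at $i_t$. Distinct terms remain distinct, because the original indices were increasing.

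Let $g_i$ have $v$th entry $|H_{iv}|$ if $(i,e_v)$ is short, and 0 otherwise. Dropping all restrictions on the other indices and using \eqref{rho},
\[
|T_k-\Phi_k|\leq\sum_ig_i^T\big(|H|^T|H|\big)^{k+1}g_i\leq(K+1)^{k+1}\nu_k.\quad\blacksquare
\]

\section{How the Statistic Measures Network Complexity}

For bounded $\rho$, Theorem \ref{main} and Chebyshev's inequality show that a single draw of the signs is enough to tell $K\leq k$ from $\Phi_k\gg\sqrt p$. We now describe what the size of $\Phi_k$ means, how sharp the theorem is, and how to use it on data.

\subsection{Distance to a Sparser Network}

Let $s^2_{v|S}$ be the residual variance in the linear regression of $X_v$ on $X_S$. For a linear BN, define the \emph{pruning cost}
\[
D_k=\sum_v\ \min_{S\subseteq pa(v),\ |S|\leq k}\ \frac12\log\frac{s^2_{v|S}}{\sigma_v^2}.
\]
For Gaussian errors, the chain rule shows that $D_k$ is the least Kullback--Leibler (KL) divergence from the law of $X$ to a BN on a subgraph of $G$ with indegree at most $k$. The following comparison is proved in Appendix A.

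\begin{thm}\label{distance}
For every linear BN, with arbitrary weights,
\[
\frac{\lambda_p}{(k+1)!}\left(\frac{2\lambda_pD_k}{p}\right)^{k+1}\leq\frac{\Phi_k}{p}\leq\frac{4\lambda_1^{k+2}}{(k+1)!}\cdot\frac{D_k}{p}.
\]
\end{thm}

The left inequality is the one that supports a sparsity assumption: if $\lambda_p$ is bounded below and $\Phi_k/p$ is small, then some network of indegree $k$ fits well. The bound $\lambda_1\leq k+1$ has no such consequence. Take disjoint stars, each with $k+1$ parents of the same small weight and unit error variances. Then $\lambda_1$ is close to 1, but $D_k$ and $T_k$ grow linearly in $p$.

\subsection{Limits of Any Criterion}

One may ask for a statistic that vanishes exactly on all networks with $K\leq k$, as $T_1$ does on linear BNs with $K\leq1$. Consider real functions $F$ defined on the positive semidefinite matrices with unit diagonal, of all sizes. Call $F$ an \emph{additive statistic} if it is continuous in each size and $F(\Omega\oplus\Omega')=F(\Omega)+F(\Omega')$. Every linear combination of sums $\sum_jf(\lambda_j(\Omega(z)))$ with $f$ continuous is of this kind. Appendix B proves the following.

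\begin{thm}\label{limits}
\begin{itemize}
\item[(a)] An additive statistic that vanishes on every linear BN with $K\leq2$ vanishes on every strictly diagonally dominant $\Omega$. It therefore vanishes on a non-empty open set of parameters for every DAG.
\item[(b)] For each $k\geq1$ there is $c_k>0$ with the following property. For every $p\geq k+2$ and every measurable function $f$, some linear BN with random signs and $K=k+1$ satisfies $\E\big(f(\Sigma)-\Phi_k\big)^2\geq c_kp$.
\end{itemize}
\end{thm}

By (a), for $k\geq2$ no additive statistic characterizes $K\leq k$ exactly on all DAGs, even for generic weights. By (b), no procedure with access to the whole covariance matrix improves on the worst-case order of the error in Theorem \ref{main}(b).

\subsection{Testing with Logarithmically Many Samples}

From now on we observe $n$ independent copies of a Gaussian network $X$. The proof of the next theorem, which describes the test, is in Appendix C.

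\begin{thm}\label{logtest}
Fix $k\geq1$, $\gamma>0$ and $0<\mu\leq1\leq\Lambda$. There are a constant $C$ and a polynomial-time test, depending only on these four numbers, with the following property. Let $X$ be a Gaussian linear network with random signs, and let $n\geq C\log p$. Let $\mathcal E$ be the event that all eigenvalues of $\Omega$ lie in $[\mu,\Lambda]$, and put $\alpha=C(1/p+1/n^2)$.
\begin{itemize}
\item[(a)] If $K\leq k$, then $\Pr(\mathcal E\text{ and the test rejects})\leq\alpha$.
\item[(b)] If $\Phi_k\geq\gamma p$, then $\Pr(\mathcal E\text{ and the test accepts})\leq\alpha$.
\item[(c)] If $G$ is a DAG, then $\Pr(\mathcal E,\ D_k\geq\gamma p,\text{ and the test accepts})\leq\alpha$.
\end{itemize}
\end{thm}

Part (c) applies in particular to a BN whose KL divergence from every BN of indegree at most $k$ is at least $\gamma p$. The theorem needs no lower bound on the weights, no bound on outdegrees, and no sparsity under the alternative. Parts (a) and (b) allow feedback.

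\subsection{Testing When the Edges Cannot Be Found}

With a number of samples proportional to $p$, much smaller values of $\Phi_k$ become visible. Split the data into $m$ groups of size $n_0=\lfloor n/m\rfloor$. In group $s$, let $\hat P_s$ be the inverse of the sample second-moment matrix, and put $\hat B_s=\diag(\hat P_s)^{-1}\hat P_s$. Let $\hat U_s$ and $\hat L_s$ be the strictly upper and strictly lower triangular parts of $\hat B_s$. Define
\[
\hat T_k=\tr\big(\hat U_1\hat U_2\cdots\hat U_{k+1}\hat L_{k+2}\big).
\]

For comparison with edge recovery we use the following \emph{faint-edge network} on $p=(k+2)q$ variables, with standard Gaussian errors and random signs. Each of the vertices $c_1,\dots,c_q$ has $k$ parents of its own, with weights $\pm1$. There are $q$ further vertices $a_1,\dots,a_q$. Each edge $a_i\to c_j$ is present independently with probability $1/2$, and then has weight $\pm b$, where $b^2=(\log q)/q^2$.

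\begin{thm}\label{separation}
Fix $k\geq1$ and put $n_*=(k+2)(2p+20)$.
\begin{itemize}
\item[(a)] For every Gaussian linear network with fixed weights and every $n\geq n_*$,
\[
\E\,\hat T_k=T_k,\qquad \Var(\hat T_k)\leq C_k\,\lambda_1^{4k+8}\,\frac pn.
\]
Every estimator of $T_k$ has mean squared error at least $c_kp/n$ on some Gaussian polytree with $K=k+1$. The constants $C_k,c_k>0$ depend only on $k$.
\item[(b)] Take $n=n_*$ and reject when $\hat T_k>\sqrt{\log p}$. As $p\to\infty$, the probability of rejection tends to 0 uniformly over Gaussian polytrees with $K\leq k$, and tends to 1 for the faint-edge network.
\item[(c)] In the faint-edge network, any rule that decides from $n$ samples whether a given edge $a_i\to c_j$ is present is correct with probability at most $\frac12+\frac14b\sqrt n$. This tends to $\frac12$ whenever $n=o(p^2/\log p)$.
\end{itemize}
\end{thm}

The proof is in Appendix D. A gap of this kind is known for testing whether a covariance matrix equals a given one \cite{cm}. Here the null hypothesis contains polytrees of unknown shape and unknown weights. The sample sizes $p$ and $p^2/\log p$ agree, up to the logarithm, with the comparison between $p$ eigenvalues and $p(p-1)/2$ entries that motivated \cite{dta}.

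\section{Discussion and Future Work}

The spectrum of $\Omega$ detects indegree 1, and under random signs $k$ twisted spectra detect indegree $k$ on average. The resulting statistic needs no ordering of the variables and no search over parent sets.

Being a global sum, $T_k$ need not reveal a few exceptional vertices when the graph has many short cycles. It also gives little weight to a parent with very many children of similar strength, since $\sum_vw_{iv}=1$. Our constants grow quickly with $k$, and the one in Theorem \ref{logtest} is not meant for practical use. A limit law for $\hat T_k$ would give usable critical values.

We do not know whether the conclusions of Theorem \ref{logtest} can be reached in polynomial time for adversarial signs. Theorem \ref{limits}(a) rules out one natural route, namely an additive statistic that vanishes identically under the null hypothesis. It would also be of interest to find a trace formula for discrete networks.

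\appendix

\section*{Appendix A: Theorem \ref{distance}}

\pf Let $t_v$ be the sum of $w_{iv}$ over the parents of $v$ other than the $k$ heaviest, with $t_v=0$ if $|pa(v)|\leq k$. Let $d_v$ be the $v$th term of $D_k$. We compare both $d_v$ and $\phi_k(v)$ with $t_v$.

The variables $X_i'=\sqrt{P_{ii}}\,X_i$ have covariance $\Omega^{-1}$, and
\[
X_v/\sigma_v=\epsilon_v/\sigma_v-\sum_{i\in pa(v)}H_{iv}X_i'.
\]
Since $G$ is acyclic, $\epsilon_v$ is independent of the parents of $v$. For $S\subseteq pa(v)$ this gives $s^2_{v|S}/\sigma_v^2=1+\min_yy^T\Omega^{-1}y$. The minimum is over vectors $y$ supported on $pa(v)$ with $y_i=H_{iv}$ for $i\in pa(v)\setminus S$. It lies between $t/\lambda_1$ and $t/\lambda_p$, where $t=\sum_{i\in pa(v)\setminus S}w_{iv}$. Now minimize over $S$. Since $t_v\leq\rho\leq\lambda_1$ and $\log(1+x)\geq x/2$ on $[0,1]$,
\begin{equation}\label{dv}
\frac{t_v}{4\lambda_1}\leq d_v\leq\frac{t_v}{2\lambda_p}.
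\end{equation}

Every $(k+2)$-subset of $e_v$ contains a parent counted in $t_v$. Hence $\phi_k(v)\leq t_v\rho^{k+1}/(k+1)!$. With \eqref{rho} and \eqref{dv}, this gives the upper bound.

For the lower bound, keep only the subsets that contain $v$, and choose their $k+1$ parents one after another. At each choice, the unused parents have total weight at least $t_v$. So
\[
\phi_k(v)\geq w_{vv}\,t_v^{k+1}/(k+1)!.
\]
In a topological order $H$ is triangular, so $H_{vv}$ is an eigenvalue of $H$. It is therefore at least the smallest singular value, that is, $w_{vv}\geq\lambda_p$. Sum over $v$, and apply Jensen's inequality and \eqref{dv}.\done

\section*{Appendix B: Theorem \ref{limits}}

Suppose $R$ has positive diagonal and is triangular in some order. Then $RR^T$ is the inverse covariance of the linear BN with $\sigma_v=1/R_{vv}$ and $\beta_{iv}=-R_{iv}/R_{vv}$ for $i\neq v$. We specify networks in this way.

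\medskip
\noindent\textbf{Proof of (a):} Let $F$ be the statistic. Let $\Omega_0$ have unit diagonal and satisfy $r_i=1-\sum_{j\neq i}|(\Omega_0)_{ij}|>0$ for all $i$. Write $u_i$ for the standard basis vectors, and take $0<\delta<1$.

Give each original vertex $i$ the column $\sqrt{r_i}\,u_i$ in $R$. For each pair $i<j$ with $\omega=(\Omega_0)_{ij}\neq0$, append two new vertices $a,a'$ with columns
\[
\sqrt{|\omega|}\,\big(u_i+\mathrm{sign}(\omega)u_j\big)+\delta u_a
\qquad\text{and}\qquad
\sqrt{1-\delta^2}\,u_a+u_{a'}.
\]
Thus $a$ has parents $i,j$ and $a'$ has parent $a$. This is a BN with $K\leq2$, and the rows of $R$ are unit vectors. So $F(RR^T)=0$.

As $\delta\to0$, $RR^T$ tends to $\Omega_0\oplus J\oplus\dots\oplus J$, where $J$ is the $2\times2$ matrix of ones. Also $F(J)=0$, because $J$ is a limit of matrices $\Omega$ of two-vertex networks. Continuity and additivity give $F(\Omega_0)=0$. Finally, on any DAG, $\Omega$ is strictly diagonally dominant when the weights are small and the variances are near 1.\done

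\noindent\textbf{Proof of (b):} Let $q=\lfloor p/m\rfloor$. Let $P$ be the direct sum of an identity matrix and $q$ independent $m\times m$ Wishart matrices, each with identity scale and $m$ degrees of freedom. Independently, order each Wishart block uniformly at random, and factor it as $RR^T$ with $R$ upper triangular in that order. This defines a random linear BN with $K=k+1$ almost surely.

By Bartlett's decomposition \cite{muir}, given the orders, the entries of the factors are independent and those above the diagonal are standard normal. So, conditionally on its graph, magnitudes and variances, the network has random signs.

In each block only the last vertex $v$ contributes to $\Phi_k$. Its row of $H$ is $u_v$, so $H_{iv}=\Omega_{iv}$ and $\phi_k(v)=\prod_{i\neq v}\Omega_{iv}^2$, with the product taken over the block. Since $m\geq3$ and the block has a density, these $m$ possible values are almost surely not all equal. Given $\Sigma$, the last vertices of the blocks are independent and uniform. Therefore
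\[
\E\big(f(\Sigma)-\Phi_k\big)^2\geq\E\,\Var(\Phi_k\mid\Sigma)=c\,q,
\]
where $c>0$ depends only on $k$. The same lower bound must hold conditionally for some choice of graph, magnitudes and variances.\done

\section*{Appendix C: Theorem \ref{logtest}}

\subsection*{C.1 Stability of the Statistic}

We use Macaev's theorem \cite[Chapter III]{gk}. It says that for $2\leq s<\infty$, taking the strictly upper or strictly lower triangular part is a bounded map in the Schatten $s$-norm, with a bound depending only on $s$. Let $N_1,\dots,N_j$ be such parts of $p\times p$ matrices of operator norm at most $\lambda$. H\"older's inequality with $s=2j$ gives
\begin{equation}\label{macaev}
\|N_1\cdots N_j\|_F\leq C_j\lambda^j\sqrt p,
\end{equation}
where $C_j$ depends only on $j$. This also holds for the empty product.

Put $\kappa=2\Lambda/\mu$, and let $\mathcal C$ be the convex set of symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$. For $\Sigma\in\mathcal C$, write $T_k[\Sigma]$ for the statistic computed from its normalized inverse.

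\begin{lem}\label{lip}
There is $L=L(k,\kappa)$ such that $|T_k[\Sigma]-T_k[\Sigma']|\leq L\sqrt p\,\|\Sigma-\Sigma'\|_F$ for all $\Sigma,\Sigma'\in\mathcal C$.
\end{lem}

\pf We have $\|P-P'\|_F\leq\kappa^2\|\Sigma-\Sigma'\|_F$. The matrices $P,P'$ lie in $\mathcal C$, so their diagonal entries lie in $[1/\kappa,\kappa]$. It follows that $\|\Omega\|,\|\Omega'\|\leq\kappa^2$ and $\|\Omega-\Omega'\|_F\leq C(\kappa)\|\Sigma-\Sigma'\|_F$.

Replace the factors of $\tr(U^{k+1}U^T)$ one at a time. Each change is the inner product of $U-U'$, or its transpose, with a product of $k+1$ triangular parts. Apply Cauchy--Schwarz and \eqref{macaev}.\done

\subsection*{C.2 Small Covariances Under the Null Hypothesis}

\begin{lem}\label{sparse}
For each $\delta>0$ there is $\eta=\eta(k,\kappa,\delta)>0$ with the following property. If $\Sigma\in\mathcal C$ is the covariance of a linear network with $K\leq k$, then $9\sum_{i,j}\min(\Sigma_{ij}^2,\eta^2)\leq\delta p$.
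\end{lem}

\pf The matrix $P$ has at most $(k+1)^2p$ non-zero entries. So at most $(k+1)^2p/d$ of its rows have more than $d$ of them. Obtain $P'$ by setting to zero the off-diagonal entries in these rows and in the matching columns. Then $P'$ is a direct sum of principal submatrices of $P$, so $P'\in\mathcal C$. The difference $\Sigma-P'^{-1}$ has rank at most $2(k+1)^2p/d$ and operator norm at most $\kappa$.

The matrix $Q=\kappa^{-1}\sum_{j=0}^{r-1}(I-P'/\kappa)^j$ has at most $d^r$ non-zero entries in each row, and $\|Q-P'^{-1}\|\leq\kappa(1-\kappa^{-2})^r$. We can therefore choose $d$ and $r$, depending only on $k,\kappa,\delta$, so that $\|\Sigma-Q\|_F^2\leq\delta p/18$. Separating the positions where $Q$ vanishes from the others,
\[
\sum_{i,j}\min(\Sigma_{ij}^2,\eta^2)\leq\|\Sigma-Q\|_F^2+d^rp\,\eta^2.
\]
Take $\eta^2=\delta/(18d^r)$.\done

\subsection*{C.3 Proof of Theorem \ref{logtest}}

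The test estimates $\Sigma$ by thresholding as in \cite{bl}, checks the estimate on fresh data in the manner of testing by learning (see \cite{arora}), and then applies Theorem \ref{main}. Choose $\delta>0$ with $L\sqrt{3\delta}\leq\gamma/8$, and take $\eta$ from Lemma \ref{sparse}. Split the sample into four parts of size $n'=\lfloor n/4\rfloor$. Sample covariances are taken about the known mean 0.

\begin{enumerate}
\item Divide each variable by its standard deviation as estimated from the first part. This does not change $\Omega$. Let $\Sigma$ now denote the covariance of the rescaled variables.
\item Compute the sample covariance of the second part. Set to zero its entries of absolute value at most $2\eta$, and then clip its eigenvalues to $[1/\kappa,\kappa]$. Call the result $\tilde\Sigma$.
\item With $S',S''$ the sample covariances of the last two parts, put $V=\langle S'-\tilde\Sigma,S''-\tilde\Sigma\rangle$.
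\item Accept if and only if $V\leq2\delta p$ and $T_k[\tilde\Sigma]\leq\gamma p/2$.
\end{enumerate}

\pf We may assume $\Pr(\mathcal E)>0$. Then $\rho\leq\Lambda$ by \eqref{rho}, since $\rho$ does not depend on the signs. By Theorem \ref{main}, outside an event of probability $O(1/p)$,
\begin{equation}\label{ev1}
|T_k-\Phi_k|\leq\gamma p/8.
\end{equation}

Now fix signs for which $\mathcal E$ holds. The correlation matrix of $X$ is the rescaling of $\Omega^{-1}$ to unit diagonal, so its eigenvalues lie in $[\mu/\Lambda,\Lambda/\mu]$. Take $C$ large. By Bernstein's inequality and a union bound, two statements hold outside an event of probability $O(1/p)$. First, every variance in Step 1 is estimated within a factor of 2, so that $\Sigma\in\mathcal C$. Second, every entry of the sample covariance in Step 2 is within $\eta$ of its mean.

After thresholding, the error in entry $(i,j)$ is then at most $3\min(|\Sigma_{ij}|,\eta)$. Clipping is the Frobenius projection onto $\mathcal C$, so it does not increase the distance to $\Sigma$. With $\Delta=\Sigma-\tilde\Sigma$, this gives
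\begin{equation}\label{ev2}
\|\Delta\|_F^2\leq9\sum_{i,j}\min(\Sigma_{ij}^2,\eta^2).
\end{equation}

Condition on the first two parts. For symmetric $M$ we have $\Var\langle M,S'\rangle\leq2\kappa^2\|M\|_F^2/n'$. Also $\|\Delta\|_F^2\leq\kappa^2p$ and $\E\|S''-\Sigma\|_F^2\leq2\kappa^2p^2/n'$. Hence $V$ has mean $\|\Delta\|_F^2$ and variance at most $4\kappa^4(p/n'+p^2/n'^2)$. Outside an event of probability $O(1/p+1/n^2)$,
\begin{equation}\label{ev3}
\big|V-\|\Delta\|_F^2\big|\leq\delta p.
\end{equation}

Assume $\Sigma\in\mathcal C$ and \eqref{ev1}--\eqref{ev3}. If $K\leq k$, Lemma \ref{sparse} gives $\|\Delta\|_F^2\leq\delta p$, so $V\leq2\delta p$. Since $\Phi_k=0$, Lemma \ref{lip} gives $T_k[\tilde\Sigma]\leq\gamma p/4$. The test accepts, which proves (a).

If $\Phi_k\geq\gamma p$ and $V\leq2\delta p$, then $\|\Delta\|_F^2\leq3\delta p$. Lemma \ref{lip} gives $T_k[\tilde\Sigma]\geq3\gamma p/4$. So the test rejects whatever the value of $V$, which proves (b).

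For (c), put $\gamma'=\mu(2\mu\gamma)^{k+1}/(k+1)!$. If some choice of signs satisfies both $\mathcal E$ and $D_k\geq\gamma p$, then $\Phi_k\geq\gamma'p$ by Theorem \ref{distance}, and $\Phi_k$ does not depend on the signs. So the test constructed with $\min(\gamma,\gamma')$ in place of $\gamma$ satisfies all three statements.\done

\section*{Appendix D: Theorem \ref{separation}}

\subsection*{D.1 The Matrix of Regression Coefficients}

Rescaling the variables conjugates all the $\hat B_s$ by one diagonal matrix, which leaves $\hat T_k$ unchanged. In analyzing $\hat T_k$ we may therefore assume $P=\Omega$.

\begin{lem}\label{regression}
Let $P=\Omega$, and let $\hat B$ be computed from $n_0\geq2p+20$ Gaussian samples. Then $\E\hat B=\Omega$. Moreover, for every matrix $M$,
\[
\Var\langle M,\hat B\rangle\leq C\lambda_1^4\|M\|_F^2/n_0,
\]
where $C$ is an absolute constant.
\end{lem}

\pf The matrix $\hat B$ does not change when $\hat P$ is multiplied by a scalar. So we may take $\hat P=\Omega^{1/2}(Z^TZ)^{-1}\Omega^{1/2}$, where $Z$ is an $n_0\times p$ standard Gaussian matrix. Let $s_+$ and $s_-$ be the largest and smallest singular values of $Z$, and put $\Gamma=\diag(\hat P)$. Since $\Omega$ has unit diagonal,
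\[
\|\Gamma^{-1}\|\leq s_+^2,\qquad\|\hat P\|\leq\lambda_1s_-^{-2}.
\]
Differentiating with respect to $Z$ gives $\|d\hat P\|_F\leq2\lambda_1s_-^{-3}\|dZ\|_F$ and $d\hat B=\Gamma^{-1}d\hat P-\Gamma^{-2}(d\Gamma)\hat P$. Hence
\[
\|d\hat B\|_F\leq\big(s_+^2+\lambda_1s_+^4s_-^{-2}\big)\|d\hat P\|_F\leq4\lambda_1^2s_+^4s_-^{-5}\|dZ\|_F.
\]

We use the tail bounds
\[
\Pr(s_+\geq2\sqrt{n_0}+t)\leq e^{-t^2/2},\qquad \Pr\big(s_-^{-1}\geq et\sqrt{n_0}/r\big)\leq t^{-r},
\]
where $r=n_0-p+1$ \cite[Section 10 and Appendix A]{hmt}. Here $r\geq\max(21,n_0/2)$. It follows that $\E s_+^{16}=O(n_0^8)$ and $\E s_-^{-20}=O(n_0^{-10})$, and so $\E[s_+^8s_-^{-10}]=O(1/n_0)$.

Thus $f=\langle M,\hat B\rangle$ and its gradient in $Z$ are square integrable. Also $f$ is smooth on almost every line parallel to a coordinate axis, since the rank-deficient matrices have codimension $r\geq2$. The Gaussian Poincar\'e inequality $\Var f\leq\E\|\nabla f\|^2$ \cite{blm} now gives the variance bound.

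For $i\neq j$, $-\hat B_{ij}$ is the least-squares coefficient of $X_j$ in the regression of $X_i$ on all other variables. For Gaussian data it is unbiased for the population coefficient $-\Omega_{ij}$. The diagonal entries of $\hat B$ equal 1.\done

\subsection*{D.2 Proof of Theorem \ref{separation}}

\noindent\textbf{Proof of (a):} The $m$ factors of $\hat T_k$ are independent, with means $U,\dots,U,U^T$. So $\E\,\hat T_k=T_k$ by Lemma \ref{cycles}.

Write the $s$th factor as its mean plus $\Xi_s$. By Lemma \ref{regression}, the covariance of $\Xi_s$, viewed as a vector of length $p^2$, is at most $\theta I$, where $\theta=C\lambda_1^4/n_0$. Expanding the product writes $\hat T_k-T_k$ as a sum of uncorrelated terms, one for each non-empty set $\{s_1<\dots<s_j\}$. Such a term has the form
\[
\tr(\Xi_{s_1}Q_1\,\Xi_{s_2}Q_2\cdots\Xi_{s_j}Q_j),
\]
where the $Q_t$ are products of $U$ and $U^T$ with $m-j$ factors in total.

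This term is a linear functional of $\Xi_{s_1}\otimes\dots\otimes\Xi_{s_j}$, with squared norm $\prod_t\|Q_t\|_F^2$. By independence, the tensor product has covariance at most $\theta^jI$. By \eqref{macaev}, the variance of the term is therefore at most a constant depending on $k$ times $(\theta p)^j\lambda_1^{2(m-j)}$. Summing, and using $p\leq n_0$ and $\lambda_1\geq1$, gives the upper bound.

For the lower bound, take $q=\lfloor p/m\rfloor$ disjoint stars with unit error variances, and leave the other vertices isolated. Give each center $k$ parents of weight 1 and one parent of weight $\beta$. By Theorem \ref{main}(c),
\[
T_k=q\,2^{-k}\beta^2/(1+\beta^2).
\]
Compare $\beta=1$ with $\beta=1+(nq)^{-1/2}$. The two values of $T_k$ differ by at least $\frac4{25}2^{-k}\sqrt{q/n}$. The two laws of the sample have KL divergence $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point bound \cite{tsy} gives mean squared error at least $c_kp/n$ under one of them.\done

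\noindent\textbf{Proof of (b):} A polytree with $K\leq k$ has $T_k=0$ and $\lambda_1\leq k+1$. By (a) and Chebyshev's inequality, it is rejected with probability $O(1/\log p)$, uniformly.

Now consider the faint-edge network, and condition on its graph. With probability tending to 1, at least $q^2/4$ faint edges are present. In the edge $e_{c_j}$, the vertex $c_j$ has weight $w=1$ and each of its own $k$ parents has weight $1/2$. Each faint parent has weight between $b^2/2$ and $b^2$, since $qb^2\leq1$. Only the links $(a_i,e_{c_j})$ can lie on a cycle of the incidence graph. Therefore
\[
\Phi_k\geq2^{-k-3}\log q,\qquad\nu_k\leq\log q,\qquad\rho\leq k+2.
\]
By Theorem \ref{main}, $T_k\geq2^{-k-4}\log q$ with probability tending to 1.

Let $A'$ be the $q\times q$ matrix of faint weights. Then $\E\|A'\|^4\leq\E\,\tr\big((A'A'^T)^2\big)\leq2q^3b^4\to0$. Since every $P_{ii}\geq1$, we have $\sqrt{\lambda_1}\leq\|I-A\|\leq1+\sqrt k+\|A'\|$. So $\lambda_1\leq(2+\sqrt k)^2$ with probability tending to 1. By (a), $\hat T_k-T_k$ is bounded in probability. The test therefore rejects with probability tending to 1.\done

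\noindent\textbf{Proof of (c):} Reveal all other edges and all signs, including the sign that $a_i\to c_j$ would have. The two remaining possibilities are equally likely. They differ only by a shift of $\pm bX_{a_i}$ in the conditional mean of $X_{c_j}$, so the KL divergence between the laws of the sample is $nb^2/2$. By Pinsker's inequality, their total variation distance is at most $b\sqrt n/2$. No rule is then correct with probability above $\frac12+\frac14b\sqrt n$.\done

\end{document}
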